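# A Short Proof of the Minimax Risk for Nasty Experts

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the nasty experts model, a learner chooses among $K$ experts, sees only corrupted losses, and pays the true ones. Each expert's losses may be corrupted by a total of $C$, and one expert has zero true loss. Papagiannis, Szpankowski and Wu proved that the minimax risk is $\Theta(C\log K)$, using a potential function for the upper bound. We give a proof that needs no potential. In their elimination algorithm, the $k$-th longest-surviving expert is never played with probability above $1/k$, and it loses at most $2C+1$ while it survives. Summing over the experts gives the bound $(2C+1)\ln K$, which removes an additive $2C$ from the original. For the lower bound, we write the halving adversary as one formula, valid for every real budget and every horizon.**

## I. Introduction

In prediction with expert advice [5], a learner repeatedly picks one of $K$ experts and suffers that expert's loss. The classical guarantees concern the losses that the learner observes. If an adversary can tamper with the observations, these guarantees do not directly control what the learner pays.

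Papagiannis, Szpankowski and Wu [10] introduced *nasty experts* to study this gap. Both the true and the observed losses are adversarial, but for each expert they differ by at most $C$ in total, and some expert is perfect. Their main theorem [10, Theorem 1] has two parts:

- A learner who knows $C$ can guarantee risk at most $(2C+1)\log K+2C$.
- If $T\ge C\log K$, every learner has risk at least $\frac12C(\log K-1)$ over $T$ rounds.

Their proof of the upper bound proceeds round by round. It defines a potential from the unspent true-loss allowances of the surviving experts, and proves a one-step inequality for it by cases. It then sums by parts against the changing number of survivors, and bounds the remaining sum as in [7], [12]. We show that all four steps disappear if the risk is summed *expert by expert*.

*a) Summary of Results:* We prove both parts of the theorem from first principles, in slightly stronger form (Theorem 1). The main simplification is in the upper bound, which now consists of sorting the experts and summing a harmonic series. For integer $C$ and long horizons, this gives the exact worst-case risk of the algorithm.

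The lower bound keeps the halving idea of [10]. Its true and noisy losses differ only in that a ceiling is replaced by a floor, and it covers non-integer budgets and short horizons without a separate argument.

As a by-product, summing expert by expert also removes the special potential that [10] uses to bound the risk of the Exponentially Weighted Average (EWA) algorithm from above (Theorem 2). We do not revisit their EWA lower bound or their application to Massart noise.

*b) Related Work:* The model, the $\Theta(C\log K)$ rate and Algorithm 1 are from [10], whose analysis adapts that of Wu, Grama and Szpankowski [12]. Corrupted feedback with i.i.d. true losses was studied in [1]. Sima, Papagiannis, Wu and Szpankowski [11] report a $\tilde\Theta(C\log K)$ rate for unknown $C$, obtained from a potential analysis of EWA and a doubling-type schedule. Our description of that work relies on its abstract only.

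The tools we use are classical. For $C=0$ and binary losses, Algorithm 1 is "follow a random leader", whose harmonic bound appears in Karlin and Peres [8, Chapter 18]; see also [3]. Charging $1/k$ to the $k$-th last item to disappear is familiar from greedy set cover [6]. Our observation is that this charge does not depend on *when* an expert's true losses occur, so corruption causes it no difficulty. The halving adversary goes back to Littlestone [9] (see [2] for randomized learners), and stretching each halving over an epoch to exploit the budget is due to [10].

## II. Problem Setup

Fix integers $T,K\ge1$ and a real number $C\ge0$. In round $t\in[T]$, the learner forms a distribution $\hat p_t$ on $[K]$ from the earlier *noisy* losses $\tilde\ell_1,\dots,\tilde\ell_{t-1}\in[0,1]^K$ and draws $\hat k_t\sim\hat p_t$. It pays $\ell_t[\hat k_t]$, where the *true* loss $\ell_t\in[0,1]^K$ stays hidden, and then it observes $\tilde\ell_t$.

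Call the pair of sequences $(\ell^T,\tilde\ell^T)$ *admissible* if

$$\sum_{t=1}^T\ell_t[k^*]=0\quad\text{for some }k^*\in[K],\tag{1}$$

$$\sum_{t=1}^T\bigl|\ell_t[k]-\tilde\ell_t[k]\bigr|\le C\quad\text{for every }k\in[K].\tag{2}$$

The risk of a prediction rule is

$$\mathsf{risk}_{T,K,C}:=\sup\,\mathbb E\left[\sum_{t=1}^T\ell_t[\hat k_t]\right]=\sup\sum_{t=1}^T\langle\hat p_t,\ell_t\rangle,$$

where the supremum is over admissible pairs. We write $H_K=\sum_{k=1}^K1/k$, so that $H_K-1\le\int_1^K dx/x=\ln K$.

## III. Main Results

**Theorem 1.** *Algorithm 1, which is given $C$, satisfies*

$$\mathsf{risk}_{T,K,C}\le(2C+1)(H_K-1)\le(2C+1)\ln K.$$

*Every prediction rule, whether or not it is given $C$, satisfies*

$$\mathsf{risk}_{T,K,C}\ge\tfrac12\min\bigl\{T,\ (\lfloor C\rfloor+1)\lfloor\log_2K\rfloor\bigr\}.$$

This contains [10, Theorem 1], whether the logarithm there is read in base $2$ or base $e$. Indeed, the upper bound is at most $(2C+1)\log K+2C$. If $T\ge C\log K$, both entries of the minimum are at least $C(\log K-1)$, which gives the lower bound $\frac12C(\log K-1)$.

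Since no rule has risk above $T$, it also follows that the minimax risk is $\Theta(\min\{T,(C+1)\log K\})$ uniformly over $T\ge1$, $K\ge2$ and $C\ge0$.

Our second result recovers the $O(C^2+C\log K)$ upper bound of [10, Theorem 2] for $C\ge1$. It is not used in the proof of Theorem 1.

**Theorem 2.** *The EWA rule $\hat p_t[k]\propto\exp\bigl(-\sum_{s<t}\tilde\ell_s[k]\bigr)$ satisfies, for every $C\ge0$,*

$$\mathsf{risk}_{T,K,C}\le(C+2)(C+\ln K)+C.$$

## IV. Proof of Theorem 1

**Algorithm 1** (Elimination [10]). In round $t$, let $\hat p_t$ be uniform on

$$S^t:=\Bigl\{k\in[K]:\ \sum_{s<t}\tilde\ell_s[k]\le C\Bigr\}.$$

**Lemma 1.** *Algorithm 1 has risk at most $(2C+1)(H_K-1)$.*

*Proof.* Fix an admissible pair. The sets $[K]=S^1\supseteq\dots\supseteq S^T$ all contain $k^*$, by (1) and (2). Let $\tau_k$ be the last round $t\le T$ with $k\in S^t$. Renumber the experts so that $k^*=1$ and $\tau_1\ge\tau_2\ge\dots\ge\tau_K$.

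Expert $k$ is not played after round $\tau_k$. Up to and including that round, $S^t$ contains $1,\dots,k$, so

$$\hat p_t[k]\le1/k.\tag{3}$$

Its noisy loss before round $\tau_k$ is at most $C$, because $k\in S^{\tau_k}$. By (2), its true loss before that round is at most $2C$. Adding the last round gives

$$\sum_{t\le\tau_k}\ell_t[k]\le2C+1.\tag{4}$$

Since expert $1$ has no true loss, (3) and (4) yield

$$\sum_{t=1}^T\langle\hat p_t,\ell_t\rangle=\sum_{k=2}^K\sum_{t\le\tau_k}\hat p_t[k]\,\ell_t[k]\le\sum_{k=2}^K\frac{2C+1}{k}.\qquad\square$$

For the lower bound, Nature hides a random bit string and always charges the learner for a bit that it has not yet seen.

**Lemma 2.** *Let $b=\lfloor C\rfloor+1$, $m=\lfloor\log_2K\rfloor$ and $n=\min\{T,bm\}$. Every prediction rule has risk at least $n/2$.*

*Proof.* Label the experts by strings in $\{0,1\}^m$, using every string at least once, and draw $x\in\{0,1\}^m$ uniformly. For $0\le j\le m$, let $f_j[k]=0$ if the label of $k$ agrees with $x$ in the first $j$ bits, and $f_j[k]=1$ otherwise. Set

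$$\ell_t=f_{\lceil t/b\rceil},\qquad\tilde\ell_t=f_{\lfloor t/b\rfloor}\qquad(t\le n),$$

and let all later losses be zero.

This pair is admissible. An expert labeled $x$ has zero true and noisy loss. If a label first differs from $x$ in bit $j$, that expert's two losses differ only when $(j-1)b<t<jb$, hence in at most $b-1\le C$ rounds.

The observations before round $t\le n$ depend only on the first $\lfloor(t-1)/b\rfloor=\lceil t/b\rceil-1$ bits of $x$. So bit $\lceil t/b\rceil$ of $x$ is a fair coin independent of $\hat k_t$. With probability $1/2$ it differs from the same bit of the label of $\hat k_t$, and then $\ell_t[\hat k_t]=1$. The expected total loss is therefore at least $n/2$ on average over $x$, and hence for some fixed $x$. $\square$

Lemmas 1 and 2 together are Theorem 1.

**Remark 1** (Lemma 1 is exact for Algorithm 1). Let $C$ be an integer and $T\ge(2C+1)(K-1)$. Give the experts $K,K-1,\dots,2$ consecutive turns of $2C+1$ rounds each. During its turn, an expert has true loss $1$, and its noisy loss is $0$ for $C$ rounds and then $1$ for $C+1$ rounds. All other losses are zero. This pair is admissible, and $S^t=[k]$ throughout the turn of expert $k$. The algorithm thus pays exactly $(2C+1)(H_K-1)$ in expectation.

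**Remark 2** (One-sided constraints; compare [10, Corollary 1]). Replace (1) and (2) by the assumptions that some $k^*$ has total noisy loss at most $C$, and that $\sum_{s\le t}(\ell_s[k]-\tilde\ell_s[k])\le C$ for all $k$ and all $t$. Then (3) and (4) hold as before, and expert $1$ contributes at most $2C$. The bound becomes $(2C+1)\ln K+2C$.

## V. Proof of Theorem 2

As in Lemma 1, we charge each expert at the largest probability that it ever receives. By (2),

$$\sum_{t=1}^T\langle\hat p_t,\ell_t\rangle\le\sum_{t=1}^T\langle\hat p_t,\tilde\ell_t\rangle+C\sum_{k=1}^K\max_{t\le T}\hat p_t[k].\tag{5}$$

The next lemma bounds both sums on the right. Its first part is the usual EWA estimate [5]. Its second part uses a stability inequality known from learning with delays [4].

**Lemma 3.** *Let $A=C+\ln K$. On every admissible pair, the EWA rule satisfies*

$$\sum_{t=1}^T\langle\hat p_t,\tilde\ell_t\rangle\le2A\qquad\text{and}\qquad\sum_{k=1}^K\max_{t\le T}\hat p_t[k]\le1+A.$$

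*Proof.* For $t\le T+1$, put $w_k^t=\exp(-\sum_{s<t}\tilde\ell_s[k])$, $W_t=\sum_kw_k^t$ and $\hat p_t[k]=w_k^t/W_t$. For $t\le T$, let $\delta_t=1-W_{t+1}/W_t\ge0$. Since $W_1=K$ and $W_{T+1}\ge w_{k^*}^{T+1}\ge e^{-C}$,

$$\sum_{t=1}^T\delta_t\le\sum_{t=1}^T\ln\frac{W_t}{W_{t+1}}\le A.$$

The inequality $1-e^{-z}\ge z/2$ on $[0,1]$ gives

$$\delta_t=\sum_k\hat p_t[k]\bigl(1-e^{-\tilde\ell_t[k]}\bigr)\ge\tfrac12\langle\hat p_t,\tilde\ell_t\rangle,$$

which proves the first claim.

Weights never increase, so $\hat p_t[k]\ge w_k^{t+1}/W_t=(1-\delta_t)\hat p_{t+1}[k]$. The probability of expert $k$ therefore rises by at most $\delta_t\hat p_{t+1}[k]$ after round $t$, and

$$\max_{t\le T}\hat p_t[k]\le\frac1K+\sum_{t=1}^T\delta_t\,\hat p_{t+1}[k].$$

Summing over $k$ proves the second claim. $\square$

Substituting Lemma 3 into (5) bounds the risk by $2A+C(1+A)=(C+2)A+C$, which is Theorem 2.

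## References

[1] I. Amir, I. Attias, T. Koren, Y. Mansour, and R. Livni. Prediction with corrupted expert advice. *Advances in Neural Information Processing Systems*, 33:14315–14325, 2020.

[2] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

[3] S. Brânzei and Y. Peres. Online learning with an almost perfect expert. arXiv:1807.11169, 2018.

[4] N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora. Delay and cooperation in nonstochastic bandits. In *COLT*, 2016. arXiv:1602.04741.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4(3):233–235, 1979.

[7] S. Kakade and A. T. Kalai. From batch to transductive online learning. *Advances in Neural Information Processing Systems*, 18, 2005.

[8] A. R. Karlin and Y. Peres. *Game Theory, Alive*. American Mathematical Society, 2017.

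[9] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[10] N. Papagiannis, W. Szpankowski, and C. Wu. Online learning with nasty experts. 2025. https://cs.purdue.edu/homes/spa/papers/isit25.pdf.

[11] J. Sima, N. Papagiannis, C. Wu, and W. Szpankowski. Tight bounds for online learning with adversarially corrupted experts and the limits of adaptive-rates EWA. Manuscript, 2026. https://www.cs.purdue.edu/homes/spa/papers/nasty2026.pdf.

[12] C. Wu, A. Grama, and W. Szpankowski. Information-theoretic limits of online classification with noisy labels. *Advances in Neural Information Processing Systems*, 37, 2024.
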